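\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{L_{\cD}^{0-1}}
\newcommand{\sgn}{\mathrm{sign}}

\title{Tight Width Requirements of Stochastic Gradient Descent\\ for Learning Deep ReLU Networks}
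\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how wide a deep ReLU network must be for stochastic gradient descent (SGD) to compete with the neural tangent random feature (NTRF) model of Cao and Gu. For depth $L$, NTRF radius $R$ and $n$ samples, we show that width $\tilde\cO(L^{10}R^8)$ gives an expected $0$-$1$ error of at most four times the NTRF training loss plus $\tilde\cO(L^2R^2/n)$. The best previous condition for such a bound was $\tilde\cO(L^{22}R^8)$. We also prove a matching lower bound. At a width that is smaller by a polylogarithmic factor, there is a distribution that the NTRF model fits with vanishing loss, but on which SGD with the usual step sizes needs $\tilde\Omega(L^2R^3)$ samples to reach a small constant error. For these step sizes the over-parameterization threshold is therefore $\tilde\Theta(L^{10}R^8)$. Both results follow from a restricted isometry property of backpropagation that holds for all layers jointly.
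\end{abstract}

\section{Introduction}

Deep networks with far more parameters than training examples can fit arbitrary labels, and yet they predict well when the labels are meaningful \citep{zhang2017}. For wide networks, part of the explanation is that gradient methods stay close to the random initialization, where the network is nearly linear in its weights \citep{jacot2018,allenzhu2019,du2019,zou2020}. \citet{cao2019} turned this into a learning guarantee. They called the linearized networks within radius $R$ the \emph{neural tangent random feature} (NTRF) class. For SGD on an $L$-layer ReLU network, they bounded the expected $0$-$1$ error by $4\hat\epsilon+\tilde\cO(LR/\sqrt n)$, where $\hat\epsilon$ is the least training loss in this class. Their theorem needs width $\tilde\cO(\mathrm{poly}(R,L))\cdot n^7$, and they asked for a better condition.

Several works have made progress on this question. For two-layer networks and data with tangent kernel margin $\gamma$, \citet{ji2020} showed that width $\tilde\cO(\gamma^{-8})$ suffices, and \citet{lei2026} proved a fast rate for gradient descent at this width. \citet{munteanu2022} reached width $\tilde\cO(\gamma^{-2})$ for two layers after changing the initialization and the output scaling. For deep networks, \citet{chen2021} improved the theorem of Cao and Gu to the error bound $24\hat\epsilon+\tilde\cO(L^2R^2/n)$ at width $\tilde\cO(L^{22}R^8)$. \citet{li2025} lowered the width needed to train on separable data by gradient descent from $\tilde\cO(L^{22}\gamma^{-8})$ to $\tilde\cO(L^{16}\gamma^{-8})$. More recently, \citet{zhou2026} treated regression at widths polynomial in $n$, and \citet{tikhomirov2026} treated Gaussian mixtures with leaky ReLU networks of fixed depth. The known lower bounds are much smaller. Those of \citet{ji2020} and \citet{munteanu2022}, of orders $\gamma^{-1/2}$ and $\gamma^{-1}$, say that a narrow network or its linearization cannot \emph{represent} a good classifier. They do not tell whether the large exponents in the upper bounds reflect the behavior of SGD.

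In this paper we determine both exponents, keeping the network, the initialization and the algorithm of \citet{cao2019}. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the error bound $4\hat\epsilon+\tilde\cO(L^2R^2/n)$ at width $\tilde\cO(L^{10}R^8)$. This saves a factor $L^{12}$ over \citet{chen2021}. For data with margin $\gamma$ the condition becomes $\tilde\cO(L^6\gamma^{-8}+L^{10})$.
\item We prove that neither exponent can be lowered, for a range of step sizes that contains those used by \citet{cao2019} and \citet{chen2021}. This holds even if one asks only for the slower rate $LR/\sqrt n$. To our knowledge, the necessity of $R^8$ is new already for two layers.
\item We show that backpropagation at initialization nearly preserves inner products between vectors that are sparse over the whole network. This lets us count activation changes in all layers at once, whereas earlier analyses count them layer by layer.
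\end{itemize}

\noindent\textbf{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For collections of matrices, $\la W,W'\ra=\sum_l\mathrm{Tr}(W_l^\top W_l')$ and $\|W\|_F^2=\la W,W\ra$. A vector is $N$-sparse if it has at most $N$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\cO(a)$ for a number, vector or collection of matrices whose Euclidean (Frobenius) norm is at most $Ca$. A tilde, as in $\tilde\cO$, hides logarithmic factors.

\section{Problem Setup}

We work in the setting of \citet{cao2019}. Let $L\ge2$ and $m\ge2$. The weights are $W=(W_1,\dots,W_L)$, with $W_1\in\RR^{m\times d}$, $W_2,\dots,W_{L-1}\in\RR^{m\times m}$ and $W_L\in\RR^{1\times m}$. The network computes
\[
f_W(x)=\sqrt m\cdot W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),\qquad \sigma(t)=\max\{t,0\}.
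\]
Gradients are taken in $W$ and computed by backpropagation with $\sigma'(t)=\mathbf 1\{t>0\}$. Examples $(x,y)\in\RR^d\times\{\pm1\}$ come from a distribution $\cD$. With the cross-entropy loss $\ell(t)=\log(1+e^{-t})$, put
\[
L_i(W)=\ell[y_if_W(x_i)],\qquad \err(W)=\PP_{(x,y)\sim\cD}[yf_W(x)<0].
\]
Algorithm~\ref{alg} is one-pass SGD from the initialization of \citet{he2015}. Throughout, we write its step size as
\[
\eta=\beta/(mL).
\]
This is the natural normalization, because $\|\nabla f_W(x)\|_F^2$ is of order $mL$ near initialization.

\begin{algorithm}[ht]
\caption{One-pass SGD with Gaussian initialization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} sample size $n$, step size $\eta$.
\STATE Sample $W^{(1)}$ with independent entries, $N(0,2/m)$ in layers $l<L$ and $N(0,1/m)$ in layer $L$.
\FOR{$i=1,\dots,n$}
\STATE Take a fresh example $(x_i,y_i)\sim\cD$ and set $W^{(i+1)}=W^{(i)}-\eta\nabla L_i(W^{(i)})$.
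\ENDFOR
\STATE \textbf{Output:} $\hat W=W^{(i)}$ for a uniformly random $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Section~\ref{sec:upper} gives the error bound and its width condition. Section~\ref{sec:lower} shows that this condition is tight.

\subsection{An Error Bound at Width $L^{10}R^8$}\label{sec:upper}

We make one assumption on the data, which is in force throughout.

\begin{assumption}
Every $(x,y)$ in the support of $\cD$ has $\|x\|=1$.
\end{assumption}

\begin{definition}[NTRF class, \citealp{cao2019}]
For $R>0$, let
\[
\cF(W^{(1)},R)=\Big\{f_{W^{(1)}}(\cdot)+\la\nabla f_{W^{(1)}}(\cdot),U\ra:\ \max_{l\in[L]}\|U_l\|_F\le Rm^{-1/2}\Big\},
\]
and let $\hat\epsilon=\min_{f\in\cF(W^{(1)},R)}n^{-1}\sum_{i=1}^n\ell[y_if(x_i)]$ be its least training loss.
\end{definition}

Our first theorem covers every step size up to a constant multiple of $1/(mL)$. In this subsection, $\EE$ averages only over the choice of $\hat W$, and probabilities refer to the initialization and the sample.

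\begin{theorem}\label{thm:upper}
There are absolute constants $\kappa\in(0,1]$ and $C$ such that the following holds. Fix $R\ge1$, $\delta\in(0,1)$, $\epsilon>0$ and $\beta\in(0,\kappa]$, and put $Q=L^2R^2+\beta n\epsilon$. Suppose that
\begin{equation}\label{eq:width}
m\ge C\big[L^2Q^4\log^3m+Q\log m\cdot\log(4n/\delta)\big].
\end{equation}
Then with probability at least $1-\delta$, either $\hat\epsilon>\epsilon$ or the output of Algorithm~\ref{alg} obeys
\[
\EE\big[\err(\hat W)\big]\le2\hat\epsilon+\frac{L^2R^2}{\beta n}+\frac{4\log(2/\delta)}{n}.
\]
\end{theorem}

Tuning the step size removes all polynomial dependence of the width on $n$.

\begin{corollary}\label{cor:upper}
Let $R\ge1$, $\delta\in(0,1)$ and $\beta(\epsilon)=\min\{\kappa,L^2R^2/(n\epsilon)\}$. Suppose that
\[
m\ge C\big[L^{10}R^8\log^3m+L^2R^2\log m\cdot\log(4n/\delta)\big].
\]
Then each of the following statements holds with probability at least $1-\delta$.
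\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For a fixed $\epsilon>0$ and $\beta=\beta(\epsilon)$, either $\hat\epsilon>\epsilon$ or
\[
\EE\big[\err(\hat W)\big]\le3\epsilon+\frac{L^2R^2/\kappa+4\log(2/\delta)}{n}.
\]
\item For $\beta=\beta(\lceil n\hat\epsilon\rceil/n)$,
\[
\EE\big[\err(\hat W)\big]\le4\hat\epsilon+\cO\bigg(\frac{L^2R^2+\log(1/\delta)}{n}\bigg).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The closest earlier result is the SGD theorem of \citet{chen2021}. It uses a step size of the same order as in (ii), also tuned with $\hat\epsilon$, and gives the bound $24\hat\epsilon+8[L^2R^2+\log(2/\delta)]/n$ at width $\tilde\cO(L^{22}R^8)$. Corollary~\ref{cor:upper} lowers the depth exponent from $22$ to $10$. Appendix~\ref{app:margin} compares it with the margin-based result of \citet{li2025}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} also applies to the untuned step size $\eta=\kappa R/(m\sqrt n)$ of \citet{cao2019}. The bound is then $2\hat\epsilon+LR/(\kappa\sqrt n)+4\log(2/\delta)/n$, which is trivially true if $n<L^2R^2$ or $\hat\epsilon>1/2$. For $n\ge L^2R^2$ and $\epsilon=1/2$ we have $\beta\le\kappa$ and $Q\le2LR\sqrt n$. So for $R\ge1$ their theorem holds with their own step size at width $\tilde\cO(L^6R^4n^2)$, in place of $\tilde\cO(\mathrm{poly}(R,L))\cdot n^7$.
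\end{remark}

\subsection{A Matching Lower Bound}\label{sec:lower}

Below width $L^{10}R^8$, the NTRF class may contain an excellent classifier while SGD fails to find any good one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $m_0$ such that the following holds. Let $d,L\ge2$, $R\ge1$ and $m\ge m_0$ satisfy
\[
L^{10}R^6\le m\le L^{10}R^8/\log^{30}m.
\]
Then there is a distribution $\cD$ on two labelled unit vectors, not depending on the initialization, with these properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With probability at least $1-1/m$, some $f\in\cF(W^{(1)},R)$ has $yf(x)\ge\log m$ on the support of $\cD$. In that case $\hat\epsilon\le1/m$ for every sample.
\item For every $n\ge LR$ and every $\beta>0$ with $\beta n\le\sqrt m/(L^3R)$,
\[
\EE\big[\err(\hat W)\big]\ge1/80,
\]
where the expectation is over all the randomness in Algorithm~\ref{alg}.
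\end{enumerate}
\end{theorem}

\begin{remark}
At the upper end of the range of $m$, part (ii) allows $\beta n$ up to order $L^2R^3/\log^{15}m$. With $\beta=\cO(1)$, the error thus stays constant up to $\tilde\Omega(L^2R^3)$ samples. The bounds of Section~\ref{sec:upper}, and that of \citet{cao2019}, would give a small error after $\cO(L^2R^2)$ samples. Hence all of them require width $\tilde\Omega(L^{10}R^8)$. Appendix~\ref{app:threshold} gives the precise statement.
\end{remark}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg} and the NTRF class. At the upper end of the range of $m$ and with $n=\tilde\Theta(L^2R^2)$, it covers $\beta$ up to $R/\mathrm{polylog}(m)$. We make no claim about larger steps. It does not apply to rescaled networks such as that of \citet{munteanu2022}. Nor does it decide the exponent for the more restrictive margin of \citet{ji2020}, in which the separator is bounded neuron by neuron. We have not optimized $m_0$ or the powers of $\log m$.
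\end{remark}

\section{Proof of Main Theory}\label{sec:proof}

This section derives the main results from three lemmas, which are proved in Appendix~\ref{app:lemmas}. We abbreviate $W^0=W^{(1)}$ and $\Lambda=\log m$. If $a(u)$ is Lipschitz, then $\frac{d}{du}\sigma(a(u))=\sigma'(a(u))\dot a(u)$ for almost every $u$. So the chain rule holds almost everywhere along piecewise linear paths of weights, and we may integrate it.

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}

The first lemma controls the network gradient on a ball around the initialization. The integer $N$ is a budget for the number of activation changes in the entire network.

\begin{lemma}\label{lem:grad}
Fix a unit vector $x$, an integer $1\le N\le cm/(L^2\Lambda)$ and a radius $\omega\le c\,[N/(mL)]^{3/2}$, where $c$ is a small absolute constant. With probability at least $1-2e^{-N}$, every $W$ with $\|W-W^0\|_F\le\omega$ satisfies
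\[
\|\nabla f_W(x)\|_F\le C\sqrt{mL},\qquad\|\nabla f_W(x)-\nabla f_{W^0}(x)\|_F\le C\sqrt{LN\Lambda}.
\]
\end{lemma}

Taking $N$ of order $mL\omega^{2/3}$ gives the linearization error $\cO(L\omega^{4/3}\sqrt{m\Lambda})$. On a ball of Frobenius radius $\tau$ in each layer, this is $\tilde\cO(L^{5/3}\tau^{4/3}\sqrt m)$. The corresponding depth factor is $L^3$ in \citet{cao2019} and $L^{8/3}$ in \citet{li2025}.

Given this lemma, the proof follows known lines. We use the online-to-batch scheme of \citet{cao2019}, which rests on \citet{cesa2004}. We also use the observation of \citet{ji2020} and \citet{chen2021} that a constant linearization error is harmless for the cross-entropy loss.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega=3\sqrt{Q/(mL)}$ and $N=\lfloor c'm/(Q\Lambda)\rfloor$ for a small constant $c'$. The second term of \eqref{eq:width} gives $N\ge\log(4n/\delta)$, and $Q\ge L^2$ gives $N\le cm/(L^2\Lambda)$. The first term of \eqref{eq:width} gives $\omega\le c[N/(mL)]^{3/2}$. The inputs are independent of $W^0$. So with probability at least $1-\delta/2$, Lemma~\ref{lem:grad} holds at all of $x_1,\dots,x_n$. Assume this, and assume $\hat\epsilon\le\epsilon$.

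Let $f^*=f_{W^0}+\la\nabla f_{W^0},W^*-W^0\ra$ attain $\hat\epsilon$, with $\|W^*-W^0\|_F^2\le LR^2/m\le Q/(mL)$. Suppose $\|W-W^0\|_F\le\omega$. Integrating the gradient from $W^0$ to $W$ and using $\|W^*-W\|_F\le2\omega$, we get
\[
\big|f_W(x_i)+\la\nabla f_W(x_i),W^*-W\ra-f^*(x_i)\big|\le3\omega\cdot C\sqrt{LN\Lambda}\le1/20
\]
if $c'$ is small enough. Since $|\ell'|\le\ell$, we have $\ell(t-1/20)\le e^{1/20}\ell(t)$. Convexity of $\ell$ now yields
\[
\la\nabla L_i(W),W-W^*\ra\ge L_i(W)-e^{1/20}\ell[y_if^*(x_i)].
\]
Since $|\ell'|^2\le\ell$, we also have $\eta\|\nabla L_i(W)\|_F^2\le C\beta L_i(W)\le0.1L_i(W)$ for small $\kappa$. Therefore, whenever $\|W^{(i)}-W^0\|_F\le\omega$,
\begin{equation}\label{eq:descent}
\|W^{(i+1)}-W^*\|_F^2\le\|W^{(i)}-W^*\|_F^2-1.9\,\eta L_i(W^{(i)})+2.11\,\eta\,\ell[y_if^*(x_i)].
\end{equation}
If \eqref{eq:descent} holds for the first $i$ steps, then $\|W^{(i+1)}-W^*\|_F^2\le LR^2/m+2.11\eta n\epsilon\le3Q/(mL)$, and so $\|W^{(i+1)}-W^0\|_F\le\omega$. By induction \eqref{eq:descent} holds for all $i\in[n]$.

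Let $X_i=\mathbf 1\{y_if_{W^{(i)}}(x_i)<0\}$, so that $X_i\le L_i(W^{(i)})/\log2$. Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:mistakes}
\sum_{i=1}^nX_i\le0.76\,L^2R^2/\beta+1.61\,n\hat\epsilon.
\end{equation}

The last step uses no conditioning on the events above. Given the past, $X_i$ is Bernoulli with mean $p_i=\err(W^{(i)})$. Hence $\exp\big(\sum_{i\le k}[(1-e^{-\lambda})p_i-\lambda X_i]\big)$ is a supermartingale. Markov's inequality with $\lambda=0.4$ shows that, with probability at least $1-\delta/2$,
\[
\sum_{i=1}^np_i\le1.22\sum_{i=1}^nX_i+4\log(2/\delta).
\]
Combining this with \eqref{eq:mistakes} and dividing by $n$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For $\beta=\beta(\epsilon)$ we have $Q\le2L^2R^2$ and $L^2R^2/(\beta n)\le\epsilon+L^2R^2/(\kappa n)$. This proves (i). For (ii), apply (i) for each $k\in[n]$ with $\epsilon=k/n$ and failure probability $\delta/[k(k+1)]$, using the same initialization and sample. This changes the width condition only by a constant factor. If $\hat\epsilon>1$ there is nothing to prove. Otherwise take $k=\lceil n\hat\epsilon\rceil$ and use $4\log[k(k+1)]\le k+C$.
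\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Let $x_+$ and $x_-$ be unit vectors at distance
\[
\theta=\Lambda^6/(L^3R^2).
\]
The distribution $\cD$ puts mass $3/4$ on $(x_+,1)$ and mass $1/4$ on $(x_-,-1)$. In this subsection the hypotheses of Theorem~\ref{thm:lower} are in force. The symbol $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in all other parameters.

The idea is as follows. The tangent features of a ReLU network are only $\frac12$-H\"older in the input \citep{bietti2019}, and depth increases the separation of nearby inputs \citep{liu2023}. Here the separation comes from about $mL\theta$ neurons that are active at exactly one of the two inputs. The linearized model can move these neurons as far as it likes. In the true network they stop helping as soon as their activations at the two inputs agree. The main work is to show that SGD does not recruit enough other neurons to replace them.

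\begin{lemma}\label{lem:fit}
With probability at least $1-1/m$, some $f\in\cF(W^0,R)$ has $f(x_\pm)=\pm\Lambda$.
\end{lemma}

To describe the true dynamics, put
\[
\varphi_i=f_{W^{(i)}}(x_+),\qquad\alpha_i=\frac{y_i}{1+\exp[y_if_{W^{(i)}}(x_i)]}.
\]

\begin{lemma}\label{lem:trap}
Let $n$ and $\beta$ be as in Theorem~\ref{thm:lower}(ii). With probability at least $0.15$, the initialization has the following properties. First, $\varphi_1\ge0.9$. Second, there is $\Theta\in[1/4,2]$, depending only on $W^0$, such that for every sequence of examples from the support of $\cD$,
\begin{align}
|f_{W^{(i)}}(x_-)-\varphi_i|&\le\nu:=C\Lambda^{-1/2}&&(i\le n),\label{eq:gap}\\
\varphi_{i+1}-\varphi_i&=(1+o(1))\,\beta\Theta\alpha_i&&(i<n).\label{eq:scalar}
\end{align}
\end{lemma}

Thus the network behaves as if it saw a single input with a noisy label.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) follows from Lemma~\ref{lem:fit}. For (ii), fix an initialization with the properties in Lemma~\ref{lem:trap}. Since $0.15/12=1/80$, it suffices to show that the conditional expected error is at least $1/12$. By \eqref{eq:gap}, an iterate with $|\varphi_i|>\nu$ misclassifies one of the two points, so its error is at least $1/4$.

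Suppose first that $\beta>1/100$. If $|\varphi_i|\le\nu$ and $i<n$, then $|\alpha_i|\ge1/3$, and \eqref{eq:scalar} gives $|\varphi_{i+1}-\varphi_i|\ge1/1600>2\nu$. So of any two consecutive iterates, at least one has $|\varphi_i|>\nu$. There are at least $\lfloor n/2\rfloor\ge n/3$ such iterates, and the error is at least $1/12$.

Now suppose that $\beta\le1/100$, and let $V_i=e^{-\varphi_i}$. By \eqref{eq:gap},
\[
\EE[\alpha_i\mid W^{(i)}]=\frac34\cdot\frac{V_i}{1+V_i}-\frac14\cdot\frac1{1+V_i}+o(1)=\frac34-\frac1{1+V_i}+o(1).
\]
We combine \eqref{eq:scalar} with $\beta\Theta\le0.02$ and the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$. This gives
\[
\EE[V_{i+1}\mid W^{(i)}]\le V_i-\beta\Theta V_i\Big(0.7-\frac1{1+V_i}\Big)\le V_i-0.21\,\beta\Theta\Big(V_i-\frac37\Big).
\]
The second step bounds the convex function $0.7V-V/(1+V)$ from below by its tangent at $3/7$. As $V_1\le e^{-0.9}<3/7$, induction gives $\EE V_i\le3/7$ for all $i\in[n]$. By Markov's inequality, $\varphi_i>\log(7/6)>\nu$ with probability at least $1/2$. Each iterate therefore has expected error at least $1/8$.
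\end{proof}

\section{Conclusions and Future Work}

We have shown that, with the usual step sizes, SGD on a deep ReLU network competes with the NTRF class from width $\tilde\Theta(L^{10}R^8)$ on, and can fail to do so just below it. The failure is caused by the training dynamics, since the linearized model still fits the hard distribution.

Three questions remain open. The first is whether step sizes beyond the range of Remark~\ref{rem:scope} lower the threshold. The second is the exact sample complexity at smaller widths. The third is the correct exponent under assumptions that exclude very close inputs with opposite labels.

\appendix

\section{Comparison with Recent Results}

\subsection{Comparison with \citet{li2025}}\label{app:margin}

Suppose that some $U$ with $\|U\|_F=1$ satisfies $y_i\la\nabla f_{W^0}(x_i),U\ra\ge\gamma\sqrt m$ for all $i$. Under the analogous assumption for a network with a fixed output layer, \citet{li2025} bound the training loss of gradient descent at width $\tilde\cO(L^{16}\gamma^{-8})$. Their test bound requires a further factor $n^3d$ in the width.

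Our proof of Theorem~\ref{thm:upper} uses the constraint on the comparator only through $\|W^*-W^0\|_F^2\le LR^2/m$. So it applies to any comparator in this larger ball. Given the hidden layers, $f_{W^0}(x_i)$ is a centered Gaussian whose variance is bounded by Lemma~\ref{lem:init}(i). Hence $\max_i|f_{W^0}(x_i)|\le C\sqrt{\log(2n/\delta)}$ with probability at least $1-\delta$. Take $W^*=W^0+bU/\sqrt m$ with $b=C\gamma^{-1}\log(2n/\delta)$. Its linearized loss is at most $1/n$, and we may set $R^2=\max\{1,b^2/L\}$. With $\beta=\kappa$, SGD then has test error $\tilde\cO((L\gamma^{-2}+L^2)/n)$ at width $\tilde\cO(L^6\gamma^{-8}+L^{10})$.

\subsection{Consequences for \citet{cao2019} and \citet{chen2021}}\label{app:threshold}

Fix a constant $C_1$. Suppose that for every $m\ge m^*(\delta,R,L,n)$ there is a step size with $\beta\le C_1$ such that, for every $\cD$ and with probability at least $1-\delta$, either $\hat\epsilon>1/n$ or
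\[
\EE\big[\err(\hat W)\big]\le C_1\big[LR+\sqrt{\log(1/\delta)}\big]/\sqrt n.
\]
For $n\ge L^2R^2$, the theorems of \citet{cao2019} and \citet{chen2021}, and Corollary~\ref{cor:upper}, each imply a statement of this form.

Take $\delta=1/200$ and $n=\lceil C_2L^2R^2\rceil$, with $C_2$ so large that the displayed bound is at most $1/200$. Let $R\ge\log^{16}L$ be sufficiently large in terms of $C_1$, and let $m$ be the largest integer with $m\log^{30}m\le L^{10}R^8$. Then $R/\log^{15}m$ is as large as we please. So $m\ge L^{10}R^6$ and $C_1n\le\sqrt m/(L^3R)$, and Theorem~\ref{thm:lower} applies. If $m\ge m^*$, part (i) would give an overall expected error of at most $1/100+1/m<1/80$, contradicting part (ii). Hence
\[
m^*(\delta,R,L,n)\ge c\,L^{10}R^8/\log^{30}(LR).
\]

\section{Proofs of Technical Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

We need notation that treats all layers together. For weights $W$ and an input $x$, let $h_0=x$, $z_l=W_lh_{l-1}$ and $h_l=\sigma(z_l)$. Stack the pre-activations into one vector $z=z(W,x)=(z_1,\dots,z_L)$. It has a coordinate for each hidden neuron and one for the output, so at most $mL$ coordinates in all. Subscripts $k,l$ select layers, and the subscript $j$ selects a coordinate. Let $e_j$ be the coordinate vectors and $e_o$ the one for the output, so that $f_W(x)=\sqrt m\la e_o,z\ra$.

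Let $D(W,x)$ be the diagonal matrix with entry $\sigma'(z_j)$ at each hidden neuron and $0$ at the output. Define the block matrix $A=A(W)$ by $(Av)_1=0$ and $(Av)_l=W_lv_{l-1}$ for $l\ge2$. For any diagonal $D$, the matrix $DA^\top$ is nilpotent, and we put
\[
B(W,D)=(I-DA^\top)^{-1}.
\]
This operator is backpropagation: $q=B(W,D)v$ means $q_L=v_L$ and $q_k=v_k+D_kW_{k+1}^\top q_{k+1}$. The gradient of $\la v,z(W,x)\ra$ in $W$ is
\[
\Phi(W,x)v:=\big(q_kh_{k-1}^\top\big)_{k\in[L]},\qquad q=B(W,D(W,x))\,v.
\]
In particular $\nabla f_W(x)=\sqrt m\,\Phi(W,x)e_o$.

A superscript $0$ marks these objects at $W^0$ and at a fixed unit reference input $x$. Put $G^0=(A^0)^\top B^0$ and
\[
\rho_N=\sqrt{N\Lambda/m},\qquad M=L^2\sqrt\Lambda.
\]
We call a positive integer $N$ \emph{admissible} if $L\rho_N\le c_0$, where $c_0$ is a small absolute constant. Finally, let $[v,w]_L=v_Lw_L$ and $[v,w]_k=\sum_{l=k}^{L-1}\la v_l,w_l\ra+v_Lw_L/2$ for $k<L$.

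Part (iii) of the next lemma is the restricted isometry property.

\begin{lemma}\label{lem:init}
Let $N$ be admissible. With probability at least $1-e^{-N}$, no coordinate of $z^0$ vanishes and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0.9\le\|h_l^0\|^2\le1.1$ for $0\le l<L$.
\item Fewer than $N/2$ hidden neurons have $|z_j^0|\le c_1N/(Lm^{3/2})$, where $c_1>0$ is absolute.
\item $|\la(B^0v)_k,(B^0w)_k\ra-[v,w]_k|\le CL\rho_N\le0.1$ for all $k\in[L]$ and all $N$-sparse unit vectors $v,w$.
\item $|\la w,G^0v\ra|\le C\rho_N\le0.1$ for all $N$-sparse unit vectors $v,w$.
\end{enumerate}
\end{lemma}

Let $\cE(x,N)$ be the event that these conclusions hold both for $N$ and for the largest admissible integer $\bar N$. It has probability at least $1-2e^{-N}$. We have $\la\Phi^0v,\Phi^0w\ra=\sum_k\|h^0_{k-1}\|^2\la(B^0v)_k,(B^0w)_k\ra$. So on this event, for $N$-sparse $v$ and $w$,
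\begin{gather}
\|(\Phi^0v)_k\|_F\le2\|v\|,\qquad\|\Phi^0v\|_F\le2\sqrt L\|v\|,\qquad\Theta:=\|\Phi^0e_o\|_F^2/L\in[1/4,2],\label{eq:phinorm}\\
|\la\Phi^0v,\Phi^0w\ra|\le CL^2\rho_N\|v\|\|w\|\quad\text{if $v$ and $w$ have disjoint supports.}\label{eq:phiorth}
\end{gather}

For a set $K$ of hidden neurons, call a diagonal matrix \emph{$K$-close} if its entries lie in $[0,1]$ and it agrees with $D^0$ outside $K$. The next lemma says that changing the activations on $K$ amounts to adding a small vector supported on $K$ before backpropagating.

\begin{lemma}\label{lem:perturb}
Assume $\cE(x,N)$. Let $|K|\le N$ and $\|W-W^0\|_F\le\omega\le c/M$, and let $v$ be $N$-sparse with $\|v\|\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $D$ is $K$-close, then $\|B(W,D)\|\le CM$ and
\[
B(W,D)v=B^0(v+\xi)+\cO(M\omega).
\]
Here $\xi$ is supported on $K$, satisfies $\xi=(D-D^0)G^0(v+\xi)$, and has $\|\xi\|\le C\rho_N$.
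\item Let $x'$ be an input with $\max_{0\le l<L}\|h_l(W^0,x')-h_l^0\|\le\vartheta\le1$. If $D(W^0,x')$ and $D=D(W,x')$ are both $K$-close, then with $\xi$ as in (i),
\[
\Phi(W,x')v=\Phi^0(v+\xi)+\cO(M\omega+\sqrt L\,\vartheta).
\]
\end{enumerate}
\end{lemma}

We will also use \emph{secant matrices}. For two pre-activation vectors $z$ and $z'$, there is a diagonal $\tilde D$ with entries in $[0,1]$ such that $\sigma(z')-\sigma(z)=\tilde D(z'-z)$ on the hidden neurons. Where the two activation patterns agree, $\tilde D$ can be taken to agree with them. So if both patterns are $K$-close, then so is $\tilde D$.

\subsection{Proof of Lemma~\ref{lem:grad}}

\begin{proof}
The integer $N$ is admissible, and we work on $\cE(x,N)$. The bound on $\omega$ gives
\[
M\omega\le c\sqrt L\,\rho_N\cdot N/m\le c\min\{1,\sqrt L\rho_N\},
\]
so Lemma~\ref{lem:perturb} applies. Let $W(u)=W^0+u(W-W^0)$ for $u\in[0,1]$. We claim that fewer than $N$ hidden pre-activations reach zero along this path.

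Suppose otherwise, and let $u_j>0$ be the first zero of $z_j(W(u),x)$. Let $K$ consist of $N$ hidden neurons with the smallest $u_j$, and put $u^*=\max_{j\in K}u_j$. For $u<u^*$ the matrix $D(W(u),x)$ is $K$-close. Define
\[
v(u)=N^{-1/2}\sum_{j\in K:\,u_j>u}\sgn(z_j^0)\,e_j.
\]
Lemma~\ref{lem:perturb}(ii) with $x'=x$, together with \eqref{eq:phinorm}, gives $\|\Phi(W(u),x)v(u)\|_F\le C\sqrt L$. Following each neuron in $K$ up to its first zero, we obtain
\[
N^{-1/2}\sum_{j\in K}|z_j^0|=-\int_0^{u^*}\la\Phi(W(u),x)v(u),W-W^0\ra\,du\le C\sqrt L\,\omega.
\]
By Lemma~\ref{lem:init}(ii), the left side is at least $c_1N^{3/2}/(2Lm^{3/2})$. For small $c$ this contradicts $\omega\le c[N/(mL)]^{3/2}$, which proves the claim.

Thus $D(W,x)$ is $K$-close for some $K$ with $|K|<N$. Lemma~\ref{lem:perturb}(ii) with $v=e_o$ gives
\[
\|\Phi(W,x)e_o-\Phi^0e_o\|_F\le\|\Phi^0\xi\|_F+CM\omega\le C\sqrt L\rho_N.
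\]
Multiplying by $\sqrt m$ gives the second bound of the lemma. The first then follows from \eqref{eq:phinorm}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Here and in the next subsection we are in the setting of Section~\ref{sec:prooflower}, and the reference input is $x_+$. A superscript $-$ marks objects at $(W^0,x_-)$. Set
\[
N=\lceil mL\theta\Lambda\rceil,\qquad\rho=\rho_N.
\]
The two bounds on $m$ in Theorem~\ref{thm:lower} imply $R\ge\Lambda^{15}$ and $m\theta\ge\Lambda^6$. Substituting the value of $\theta$ gives
\begin{equation}\label{eq:par}
L\theta\Lambda^2\le\rho^2\le2L\theta\Lambda^2=\frac{2\Lambda^8}{L^2R^2},\qquad L\rho\le2\Lambda^{-11},\qquad\sqrt m\,\theta\rho^2\le\frac2\Lambda.
\end{equation}
In particular $N$ is admissible. Let $p^0=(W_1^0(x_--x_+),0,\dots,0)$. The following lemma describes the two inputs at initialization.

\begin{lemma}\label{lem:pair}
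With probability at least $1-1/m$, the event $\cE(x_+,N)$ occurs, no coordinate of $z^-$ vanishes, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\max_{0\le l<L}\|h_l^--h_l^0\|\le2\theta$ and $|f_{W^0}(x_\pm)|\le\Lambda$.
\item $\|z^--z^0\|_\infty$ and $\|(B^0)^\top p^0\|_\infty$ are at most $C\theta\sqrt{\Lambda/m}$.
\item The vector $\xi^0=(D^--D^0)G^0e_o$ has $\|\xi_k^0\|^2\ge c\theta$ for every $k<L$.
\end{enumerate}
\end{lemma}

Work on this event. Call a hidden neuron \emph{far} if $|z_j^0|>c_1\theta\Lambda/\sqrt m$. By Lemma~\ref{lem:init}(ii), fewer than $N/2$ hidden neurons are not far. By Lemma~\ref{lem:pair}(ii), for large $m$,
\begin{equation}\label{eq:far}
\sgn(z_j^0)\,z_j(W^0,x_\pm)\ge\frac{c_1\theta\Lambda}{2\sqrt m}\qquad\text{for every far neuron }j.
\end{equation}
So the set $K_0$ on which $D^-$ and $D^0$ differ contains no far neuron, and $|K_0|<N/2$.

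\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\Xi=\Phi^0e_o$ and $\Psi=\Phi^-e_o-\Xi$. Apply Lemma~\ref{lem:perturb} with $W=W^0$, $x'=x_-$, $K=K_0$ and $v=e_o$. By Lemma~\ref{lem:init}(iv), $\|\xi^0\|\le C\rho$ and $\xi-\xi^0=(D^--D^0)G^0\xi=\cO(\rho^2)$. Since $\theta\le\rho^2$,
\[
\Psi=\Phi^0\xi^0+\cO(\sqrt L\rho^2).
\]
Then \eqref{eq:phinorm} and \eqref{eq:phiorth} show that $\lambda:=\la\Psi,\Xi\ra/\|\Xi\|_F^2$ is $\cO(L\rho^2)$. The component $\Psi'=\Psi-\lambda\Xi$ is orthogonal to $\Xi$ and satisfies
\[
\Psi'=\Phi^0\xi^0+\cO(L^{3/2}\rho^2),\qquad\max_k\|\Psi_k'\|_F\le C(\rho+L\rho^2)\le C\rho.
\]
Lemma~\ref{lem:init}(i), (iii) and Lemma~\ref{lem:pair}(iii) give
\[
\|\Phi^0\xi^0\|_F^2\ge0.9\sum_{k=1}^{L-1}\big[c(L-k)\theta-CL\rho^3\big].
\]
By \eqref{eq:par}, $\rho^3=o(1)\theta$ and $L^3\rho^4=o(1)L^2\theta$. Hence $\|\Psi'\|_F^2\ge cL^2\theta$.

For real $a$ and $b$, let $U=m^{-1/2}\big(a\,\Xi/\|\Xi\|_F^2+b\,\Psi'/\|\Psi'\|_F^2\big)$. Then
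\[
\la\nabla f_{W^0}(x_+),U\ra=a,\qquad\la\nabla f_{W^0}(x_-),U\ra=(1+\lambda)a+b.
\]
As $|f_{W^0}(x_\pm)|\le\Lambda$, some $a,b=\cO(\Lambda)$ give the linearized network the values $\pm\Lambda$ at $x_\pm$. For this choice and every layer $k$,
\[
\sqrt m\,\|U_k\|_F\le C\Lambda\Big(\frac1L+\frac{\rho}{L^2\theta}\Big)\le C\Lambda+\frac{CR}{\Lambda}\le R.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}

The proof refines the first-zero argument of Lemma~\ref{lem:grad}. By \eqref{eq:phiorth}, a neuron that has not yet reached zero is only weakly coupled to those that have, so it moves slowly.

\begin{proof}
We have $\varphi_1=\|h^0_{L-1}\|\,g$ for a standard Gaussian $g$. Work on the intersection of $\{g\ge1\}$ with the event of Lemma~\ref{lem:pair}. It has probability at least $0.158-1/m\ge0.15$, and on it $\varphi_1\ge0.9$. Take $\Theta$ from \eqref{eq:phinorm}. The rest of the proof is deterministic, for an arbitrary sequence of examples.

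Put $T=\beta n$ and $\Gamma=\sqrt m\,\theta/L=\sqrt m\Lambda^6/(L^4R^2)$. The hypotheses $m\ge L^{10}R^6$, $n\ge LR$ and $T\le\sqrt m/(L^3R)$, together with \eqref{eq:par}, give
\begin{equation}\label{eq:Gamma}
\max\{\Lambda,\beta,T\rho\}\le\Gamma.
\end{equation}

\emph{Step 1: a stopping time.}
Interpolate the iterates linearly to a path $W(u)$, $u\in[1,n]$, with $W(i)=W^{(i)}$. For noninteger $u$ and $i=\lfloor u\rfloor$,
\begin{equation}\label{eq:Wdot}
\dot W(u)=\frac{\beta\alpha_i}{L\sqrt m}\,\Phi(W^{(i)},x_i)e_o,\qquad|\alpha_i|\le1.
\end{equation}
For $j\in K_0$ set $u_j=1$. For any other hidden neuron, let $u_j$ be the first time at which $z_j(W(u),x_+)$ or $z_j(W(u),x_-)$ is zero, with $u_j=\infty$ if there is none. Let $K(u)=\{j:u_j\le u\}$ and $\omega=\rho^2/M$. Let $u^*$ be the first time at which $|K(u)|\ge N$ or $\|W(u)-W^0\|_F\ge\omega$, with $u^*=\infty$ if there is none. Note that $u^*>1$.

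In Steps 1--4 we take $u\in[1,n]$ with $u<u^*$. For $u'\le u$ and $x\in\{x_+,x_-\}$, the matrix $D(W(u'),x)$ is $K(u)$-close. Also $M\omega+2\sqrt L\theta\le3\rho^2$. So for $N$-sparse $v$ with $\|v\|\le1$, Lemma~\ref{lem:perturb}(ii) gives
\begin{equation}\label{eq:dec}
\Phi(W(u'),x)v=\Phi^0(v+\xi)+\cO(\rho^2),\qquad\mathrm{supp}(\xi)\subseteq K(u),\quad\|\xi\|\le C\rho.
\end{equation}

\emph{Step 2: the two outputs stay close.}
Let $W=W(u)$, and let $\tilde D$ be the secant matrix of $z(W,x_+)$ and $z(W,x_-)$. It is $K(u)$-close. Put $p=(W_1(x_--x_+),0,\dots,0)$. The difference $w=z(W,x_-)-z(W,x_+)$ solves $w=p+A\tilde Dw$, so $w=B(W,\tilde D)^\top p$.

We have $\|p-p^0\|\le\omega\theta$. The first blocks of $p^0$ and $(B^0)^\top p^0$ coincide, so $\|p^0\|\le C\theta\sqrt\Lambda$ by Lemma~\ref{lem:pair}(ii). Lemma~\ref{lem:perturb}(i) therefore gives
\[
\la e_o,w\ra=\la e_o+\xi,(B^0)^\top p^0\ra+\cO(\rho^2\theta\sqrt\Lambda),\qquad\|\xi\|_1\le C\sqrt N\rho.
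\]
Using Lemma~\ref{lem:pair}(ii) again, and then \eqref{eq:par}, we get
\begin{equation}\label{eq:gapu}
|f_W(x_-)-f_W(x_+)|\le C\theta\sqrt\Lambda+C\sqrt m\,\theta\rho^2\sqrt\Lambda\le C\Lambda^{-1/2}.
\end{equation}

\emph{Step 3: velocities outside $K(u)$.}
Let $v$ be $N$-sparse with $\|v\|\le1$, and suppose that $v$ vanishes on $K(u)$. Apply \eqref{eq:dec} to both factors of $\la\Phi(W(u),x)v,\Phi(W^{(i)},x_i)e_o\ra$, and call the two corrections $\xi$ and $\xi'$. Each of the pairs $(v,\xi')$ and $(\xi,e_o)$ has disjoint supports, so by \eqref{eq:phiorth} it contributes $\cO(L^2\rho^2)$. By \eqref{eq:phinorm}, the pair $(\xi,\xi')$ and the remainders contribute $\cO(L\rho^2)$. With \eqref{eq:Wdot} we find, for almost every $u$ and both inputs $x$,
\begin{equation}\label{eq:vel}
\Big\la v,\frac{d}{du}z(W(u),x)\Big\ra=\frac{\beta\alpha_i}{L\sqrt m}\Big[\la\Phi^0v,\Phi^0e_o\ra+\cO(L^2\rho^2)\Big].
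\end{equation}
For $v=e_o$ and $\varphi(u)=f_{W(u)}(x_+)$, this reads
\begin{equation}\label{eq:phidot}
\dot\varphi(u)=\beta\alpha_i\big[\Theta+\cO(L\rho^2)\big].
\end{equation}

\emph{Step 4: the signed steps nearly cancel.}
By \eqref{eq:phidot}, during step $i$ the function $\varphi$ moves in the direction $y_i$, by at most $3\beta|\alpha_i|$. If $y_i\varphi_i\ge\Lambda$, then $|\alpha_i|\le2/m$ by \eqref{eq:gapu}. So a step that starts in $[-\Lambda,\Lambda]$ moves by at most $3\beta$, and all outward steps that start outside this interval move by at most $6T/m$ in total. As $|\varphi_1|\le\Lambda$, we get $|\varphi(u)|\le\Lambda+3\beta+6T/m\le C\Gamma$.

Let $a(u)=\beta\int_1^u\alpha_{\lfloor s\rfloor}\,ds$. Integrating \eqref{eq:phidot} gives $\Theta a(u)=\varphi(u)-\varphi_1+\cO(TL\rho^2)$. By \eqref{eq:Gamma} and $L\rho\le1$,
\begin{equation}\label{eq:a}
|a(u)|\le C\Gamma.
\end{equation}
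By \eqref{eq:dec} and \eqref{eq:phinorm}, $\Phi(W^{(i)},x_i)e_o=\Phi^0e_o+\cO(\sqrt L\rho)$. Integrating \eqref{eq:Wdot} now gives
\begin{equation}\label{eq:stay}
\|W(u)-W^0\|_F\le\frac{C(|a(u)|+T\rho)}{\sqrt{mL}}\le\frac{C\theta}{L^{3/2}}\le\frac\omega2.
\end{equation}
The last inequality holds for large $m$ because $\omega\ge\theta\Lambda^{3/2}/L$ by \eqref{eq:par}.

\emph{Step 5: the stopping time is infinite.}
Suppose that $u^*\le n$. By continuity, \eqref{eq:a} and \eqref{eq:stay} hold at $u^*$, so $|K(u^*)|\ge N$. At least $N/2$ neurons in $K(u^*)$ are far, and none of these lies in $K_0$. Hence there are an input $x\in\{x_+,x_-\}$ and a set $S$ of far neurons, with $N/4\le|S|\le N$, such that $u_j\le u^*$ and $z_j(W(u_j),x)=0$ for all $j\in S$. Put
\[
v(u)=N^{-1/2}\sum_{j\in S:\,u_j>u}\sgn(z_j^0)\,e_j,\qquad\bar v=N^{-1/2}\sum_{j\in S}\sgn(z_j^0)\,a(u_j)\,e_j.
\]
The vector $v(u)$ vanishes on $K(u)$, and $\int_1^{u^*}\beta\alpha_{\lfloor u\rfloor}v(u)\,du=\bar v$. Also $\|\bar v\|\le C\Gamma$ by \eqref{eq:a}. Integrating \eqref{eq:vel}, and then using \eqref{eq:phiorth} and \eqref{eq:Gamma}, we obtain
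\[
N^{-1/2}\sum_{j\in S}|z_j(W^0,x)|=-\frac{\la\Phi^0\bar v,\Phi^0e_o\ra+\cO(TL^2\rho^2)}{L\sqrt m}\le\frac{CL\rho\,\Gamma}{\sqrt m}=C\theta\rho.
\]
By \eqref{eq:far}, the left side is at least $c_1\theta\Lambda\sqrt{N/m}/8=c_1\theta\rho\sqrt\Lambda/8$. For large $m$ this is a contradiction.

Thus $u^*=\infty$, and \eqref{eq:gapu} and \eqref{eq:phidot} hold along the whole path. They give \eqref{eq:gap} and \eqref{eq:scalar}.
\end{proof}

\section{Proofs of Lemmas in Appendix~\ref{app:lemmas}}

We use Gaussian tail bounds and two other standard facts \citep{vershynin2018}.
\begin{itemize}[leftmargin=*]
\item Bernstein's inequality: for $t\le1$, an average of $m$ independent variables of sub-exponential norm at most $b$ is within $tb$ of its mean with probability at least $1-2e^{-cmt^2}$.
\item The unit sphere of $\RR^s$ has a $\frac14$-net of size at most $9^s$. The norm of a bilinear form is at most twice its largest absolute value on pairs of net points. For a symmetric form, pairs of equal points suffice.
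\end{itemize}
Nets of sparse vectors, and the splitting of a dense vector into sparse pieces, were used for deep ReLU networks by \citet{allenzhu2019}; see also \citet{zou2020}. Conditioning on the forward pass is likewise a known device; see \citet{yang2019}. What is new here is their use for vectors spread over all layers.

\subsection{Proof of Lemma~\ref{lem:init}}

\begin{proof}
We drop the superscript $0$ and write $\rho=\rho_N$. The constants $C$ in this proof do not depend on $c_0$, which is chosen last. Admissibility implies $L\le m$. Let $s_l^2$ be the variance of the entries of $W_l$. Put $\hat h_l=h_l/\|h_l\|$, or a fixed unit vector if $h_l=0$.

\emph{Forward pass.} The vectors $g_l=W_l\hat h_{l-1}/s_l$ are independent standard Gaussians, and $z_l=s_l\|h_{l-1}\|g_l$. Let $g$ be their concatenation. By a union bound, with probability at least $1-e^{-N}/3$,
\[
\tfrac2m\|\sigma(g_l)\|^2=1+\cO(\rho),\qquad\tfrac2m\mathrm{Tr}(D_l)=1+\cO(\rho),\qquad\sum_{j\in S}g_j^2\le CN\Lambda
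\]
for all $l<L$ and all sets $S$ of at most $2N$ coordinates. The first estimate gives $\|h_l\|^2=1+\cO(L\rho)$, which proves (i). Almost surely no coordinate of $z$ then vanishes. The third estimate gives
\begin{equation}\label{eq:zS}
\sum_{j\in S}z_j^2\le C\rho^2\qquad(|S|\le2N).
\end{equation}

Under (i), a neuron counted in (ii) has $|g_j|\le c_1N/(mL)$. These events are independent, and each has probability at most $c_1N/(mL)$. So the probability that at least $r=\lceil N/2\rceil$ of them occur is at most
\[
\binom{mL}{r}\Big(\frac{c_1N}{mL}\Big)^r\le(2ec_1)^{N/2}\le e^{-N}/3
\]
for small $c_1$. This proves (ii).

\emph{Backward pass.} Condition on a value of $z$ with the above properties. We may write
\[
W_{k+1}=z_{k+1}h_k^\top/\|h_k\|^2+\tilde W_{k+1}(I-\hat h_k\hat h_k^\top),
\]
where the $\tilde W_l$ are independent copies of the $W_l$, independent of $z$. Fix a set $S$ with $|S|\le2N$ and unit vectors $v,w$ supported on $S$. Let $q=Bv$. Since $W_{k+1}D_kz_k=z_{k+1}$, we have $\la z_k,q_k\ra=\la z_k,v_k\ra+\la z_{k+1},q_{k+1}\ra$. With \eqref{eq:zS}, this gives
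\[
\la z_k,q_k\ra=\sum_{l\ge k}\la z_l,v_l\ra=\cO(\rho).
\]
The vector $q_{k+1}$ depends only on $\tilde W_{k+2},\dots,\tilde W_L$. Thus $\tilde W_{k+1}^\top q_{k+1}=s_{k+1}\|q_{k+1}\|\zeta_k$, where $\zeta_k$ is a standard Gaussian vector independent of those matrices. It follows that
\begin{equation}\label{eq:back}
(Gv)_k=s_{k+1}\|q_{k+1}\|\zeta_k+\mu_k\hat h_k,\qquad q_k=v_k+s_{k+1}\|q_{k+1}\|D_k\zeta_k+\mu_k\hat h_k,
\end{equation}
where $\mu_k=\la z_{k+1},q_{k+1}\ra/\|h_k\|-s_{k+1}\|q_{k+1}\|\la\zeta_k,\hat h_k\ra$.

Consider the sum $Z=\sum_{k<L}s_{k+1}\min\{\|q_{k+1}\|,2\}\la w_k,\zeta_k\ra$. Taken in decreasing order of $k$, its terms are conditionally centered Gaussians with variances at most $8\|w_k\|^2/m$. So $Z$ is sub-Gaussian with variance proxy $8/m$. For any prescribed constant $C'$ we can therefore choose $C$ such that, with probability at least $1-e^{-C'N\Lambda}$, for all $k<L$,
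\[
|Z|\le C\rho,\qquad\big|\tfrac2m\|D_k\zeta_k\|^2-1\big|\le C\rho,\qquad|\la\zeta_k,\hat h_k\ra|+|\la\zeta_k,D_kv_k\ra|\le C\sqrt{N\Lambda}.
\]
Work on this event. If $\|q_{k+1}\|\le2$, then $\mu_k=\cO(\rho)$, and expanding the square in \eqref{eq:back} gives
\[
\|q_k\|^2=\|v_k\|^2+\tfrac12ms_{k+1}^2\|q_{k+1}\|^2+\cO(\rho).
\]
The factor $\frac12ms_{k+1}^2$ is $\frac12$ for $k=L-1$ and $1$ otherwise. By downward induction, $\|q_k\|^2=[v,v]_k+\cO(L\rho)\le4$ for all $k$. The truncation in $Z$ is then inactive, so
\[
\la w,Gv\ra=Z+\sum_{k<L}\mu_k\la w_k,\hat h_k\ra=\cO(\rho).
\]
Here we used $\sum_k|\la w_k,\hat h_k\ra|\le C\rho$, which follows from \eqref{eq:zS} and the Cauchy--Schwarz inequality.

\emph{Nets.} Take a union bound over all $S$ and all pairs $v,w$ from a $\frac14$-net of the unit sphere of $\RR^S$. There are at most $e^{C''N\Lambda}$ choices for an absolute $C''$, so for large $C'$ the total failure probability is at most $e^{-N}/3$. On each $\RR^S$, the symmetric form $\la(Bv)_k,(Bw)_k\ra-[v,w]_k$ then has norm $\cO(L\rho)$, and the form $\la w,Gv\ra$ has norm $\cO(\rho)$. Any two $N$-sparse vectors lie in a common $\RR^S$. Taking $c_0$ small proves (iii) and (iv).
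\end{proof}

\subsection{Proof of Lemma~\ref{lem:perturb}}

\begin{proof}
We first change the activations and keep the weights. Let $B'=B(W^0,D)$, $q=B'v$ and $\xi=(D-D^0)(A^0)^\top q$. Then $\xi$ is supported on $K$, and
\[
q=v+D(A^0)^\top q=v+\xi+D^0(A^0)^\top q.
\]
So $q=B^0(v+\xi)$ and $\xi=(D-D^0)G^0(v+\xi)$. Lemma~\ref{lem:init}(iv), applied to $v$ and $\xi$ separately, gives $\|\xi\|\le C\rho_N+0.1\|\xi\|$. Thus $\|\xi\|\le C\rho_N$, and Lemma~\ref{lem:init}(iii) gives $\max_k\|q_k\|\le C$.

The same argument works with $\bar N$ in place of $N$. Hence $\|B'w\|\le C\sqrt L\|w\|$ for all $\bar N$-sparse $w$. Every vector is a sum of at most $\lceil mL/\bar N\rceil\le CL^3\Lambda$ such vectors with disjoint supports. By the Cauchy--Schwarz inequality, $\|B'\|\le C\sqrt L\cdot\sqrt{L^3\Lambda}=CM$.

Next we change the weights. For $B=B(W,D)$, the resolvent identity reads
\[
B=B'+BD(A-A^0)^\top B'.
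\]
Since $\|A-A^0\|\le\omega\le c/M$, it gives $\|B\|\le2\|B'\|\le CM$. Moreover,
\[
\|(A-A^0)^\top q\|^2\le\sum_k\|W_k-W_k^0\|_F^2\|q_k\|^2\le C\omega^2.
\]
So $r=Bv-q$ has norm at most $CM\omega$. This proves (i).

For (ii), let $\tilde D$ be the secant matrix of $z(W^0,x')$ and $z(W,x')$, which is $K$-close. Put $p_l=(W_l-W_l^0)h_{l-1}(W^0,x')$, so that $\|p\|\le3\omega$. The difference $w=z(W,x')-z(W^0,x')$ solves $w=p+A\tilde Dw$. By (i), $\|w\|=\|B(W,\tilde D)^\top p\|\le CM\omega$. Writing $h_l=h_l(W,x')$, we conclude that
\[
\max_{0\le l<L}\|h_l\|\le C,\qquad\Big(\sum_{l=0}^{L-1}\|h_l-h_l^0\|^2\Big)^{1/2}\le CM\omega+\sqrt L\,\vartheta.
\]
The $k$-th block of $\Phi(W,x')v-\Phi^0(v+\xi)$ is $r_kh_{k-1}^\top+q_k(h_{k-1}-h_{k-1}^0)^\top$. Summing the squared norms over $k$ proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
We use $\cO(mL)$ estimates, each of which fails with probability at most $m^{-4}$ for large $m$. Two of them are $\cE(x_+,N)$ and $\cE(x_-,N)$. These put the norms of all hidden layers in $[0.9,1.1]$ and rule out vanishing pre-activations. Given the hidden layers, $f_{W^0}(x_\pm)$ are centered Gaussians of bounded variance, so $|f_{W^0}(x_\pm)|\le\Lambda$.

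Let $\phi_l$ be the angle between $h_l^0$ and $h_l^-$. Define
\[
d_l=\|h_l^--h_l^0\|^2,\qquad b_l=\|h_l^-\|^2-\|h_l^0\|^2,\qquad t_0=x_--x_+,\qquad t_l=D_l^0W_l^0t_{l-1}.
\]
Then $d_0=\|t_0\|^2=\theta^2$ and $b_0=0$. We will use the identity
\begin{equation}\label{eq:angle}
d_l=(\|h_l^-\|-\|h_l^0\|)^2+4\|h_l^-\|\|h_l^0\|\sin^2(\phi_l/2).
\end{equation}

Let $l\le L-2$ and condition on the first $l$ layers. Suppose that $\|h_l^0\|,\|h_l^-\|\in[0.9,1.1]$ and $d_l,\|t_l\|^2\le4\theta^2$. Then $\phi_l\le C\theta$. Let $X=\la g,h_l^0\ra$ and $Y=\la g,h_l^-\ra$ for a standard Gaussian vector $g$. The symmetry $g\mapsto-g$ gives
\[
\EE b_{l+1}=b_l,\qquad\EE\|t_{l+1}\|^2=\|t_l\|^2,\qquad\EE d_{l+1}=\EE\big[(\sigma(X)-\sigma(Y))^2+(\sigma(-X)-\sigma(-Y))^2\big].
\]
The last integrand is at most $(X-Y)^2$, with equality if $XY\ge0$. Since $\PP(XY<0)=\phi_l/\pi$, the Cauchy--Schwarz inequality gives $(1-C\sqrt\theta)d_l\le\EE d_{l+1}\le d_l$.

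Each of $d_{l+1}/\theta^2$, $\|t_{l+1}\|^2/\theta^2$ and $b_{l+1}/\theta$ is an average of $m$ independent variables of bounded sub-exponential norm. For the last one this follows from $|\sigma(X)^2-\sigma(Y)^2|\le|X-Y|(|X|+|Y|)$. So each is within $C\sqrt{\Lambda/m}$ of its conditional mean. By \eqref{eq:par}, $L(\sqrt\theta+\sqrt{\Lambda/m})\le2L\rho=o(1)$. Induction on $l$ therefore yields
\[
d_l=(1+o(1))\theta^2,\qquad\|t_l\|^2=(1+o(1))\theta^2,\qquad b_l=o(1)\theta\qquad(0\le l<L).
\]
This proves (i), and \eqref{eq:angle} gives $\phi_l\ge\theta/2$.

The $l$-th blocks of $z^--z^0$ and $(B^0)^\top p^0$ are $W_l^0(h_{l-1}^--h_{l-1}^0)$ and $W_l^0t_{l-1}$. Given the earlier layers, their entries are centered Gaussians with variance at most $8\theta^2/m$. This proves (ii).

For (iii), fix $k<L$. Given the earlier layers, the neurons of layer $k$ have different activations at the two inputs independently, each with probability $\phi_{k-1}/\pi\ge\theta/(2\pi)$. Since $m\theta\ge\Lambda^6$, the Chernoff bound shows that at least $m\theta/10$ of them do. Let $E_k\subseteq\RR^m$ be the space of vectors that are supported on these neurons and orthogonal to both $h_k^0$ and $h_k^-$. Then $\dim E_k\ge m\theta/10-2$.

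Now condition on both forward passes and on $W_{k+2}^0,\dots,W_L^0$. This fixes $E_k$ and $q_{k+1}=(B^0e_o)_{k+1}$. The restriction of $W_{k+1}^0$ to $E_k$ keeps its original Gaussian law. So the projection of $(G^0e_o)_k=(W_{k+1}^0)^\top q_{k+1}$ onto $E_k$ has squared norm $s_{k+1}^2\|q_{k+1}\|^2\chi$, where $\chi$ is chi-squared with $\dim E_k$ degrees of freedom. With the required probability, $\chi\ge m\theta/20$. Also $s_{k+1}^2\ge1/m$, and $\|q_{k+1}\|^2\ge0.4$ on $\cE(x_+,N)$ by Lemma~\ref{lem:init}(iii). The norm of $\xi_k^0$ is at least the norm of this projection. Hence $\|\xi_k^0\|^2\ge\theta/50$.
\end{proof}

\end{document}
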